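# Strong Consistency of Heavy-Tailed Kernel Regression Estimates in Metric Spaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the ordinary Nadaraya-Watson estimate with a nonincreasing kernel and a predictor in a separable metric space. For a kernel of order $(1+t)^{-\beta}$ and bandwidths $h_n\to0$ with $\liminf nh_n^\beta>0$, the estimate is shown to be strongly universally consistent in $L_2$ if and only if the space has zero $\beta$-capacity. This covers every space of Hausdorff dimension less than $\beta$, with no covering or differentiation hypothesis. We also find all nonincreasing kernels that are consistent, whenever $h_n\to0$ and $nh_n^d\to\infty$, for every design on an infinite-dimensional Banach space whose small balls have probability at least of order $r^d$. Such kernels must have heavy tails: the Gaussian kernel and all compactly supported kernels fail. The positive results hold in $L_p$ under $E|Y|^p<\infty$ for every $p>1$, uniformly over ranges of bandwidths, and fail for $p=1$. Strong pointwise consistency is obtained under additional moment and bandwidth conditions.

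**Keywords:** Kernel Regression Estimate; Metric Space; Strong Universal Consistency; Strong Pointwise Consistency; Capacity

## 1. Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed, where $X$ takes values in a separable metric space $(S,\rho)$ and $E|Y|<\infty$. The distribution $\mu$ of $X$ is called the design. The estimate of $m(x)=E(Y|X=x)$ due to Nadaraya ([1]) and Watson ([2]) is

$$m_{n,h}(x)=\frac{\sum_{i=1}^nY_iK_h(x,X_i)}{\sum_{i=1}^nK_h(x,X_i)},\qquad K_h(x,z)=K\big(\rho(x,z)/h\big),\tag{1.1}$$

with $0/0=0$. By a kernel we mean a nonincreasing function $K:[0,\infty)\to[0,1]$ with $K(0)=1$ and $K(t)>0$ for some $t>0$. For deterministic bandwidths $h_n\to0$ we write $m_n=m_{n,h_n}$. More generally, given $0<a_n\le b_n\to0$, we put

$$\Delta_n(x)=\sup_{a_n\le h\le b_n}|m_{n,h}(x)-m(x)|.$$

This bounds the error for any bandwidth in $[a_n,b_n]$, however it depends on $x$ and on the data.

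The estimate is *strongly universally consistent* on $S$ if $\int|m_n-m|^2d\mu\to0$ a.s. for every distribution of $(X,Y)$ with $EY^2<\infty$. Our converse results use a much weaker property. We call the estimate *consistent for indicators* under $\mu$ if $m_n(X)\to m(X)$ in probability whenever $Y=I(X\in A)$ for a Borel set $A$.

In $R^d$, consistency requires nothing of the design. Following Stone ([3]), integrated errors of (1.1) were treated by Devroye and Wagner ([4]) and by Devroye and Krzyżak ([5]), and Walk ([6]) proved strong universal consistency for smooth kernels and suitable bandwidths. Devroye ([7]) proved convergence at almost every point. Greblicki, Krzyżak and Pawlak ([8]) admitted kernels of unbounded support with $t^dK(t)\to0$, and Kozek, Leslie and Schuster ([9]) studied minimal assumptions for the pointwise strong law. Our starting point is the paper of Cui and Wei ([10]), who proved strong pointwise consistency for the kernels of [8] in two cases:

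- $E|Y|^p<\infty$ for some $p>1$, and $nh_n^d/(n^{1/p}\log n)\to\infty$;
- $E\exp(t|Y|^\lambda)<\infty$, and $nh_n^d/(\log n)^{1+1/\lambda}\to\infty$.

All these results rest on covering properties of Euclidean balls. Preiss ([11]) showed that ball averages differentiate every measure on a complete separable space exactly when the space has $\sigma$-finite Nagata dimension. The same condition characterizes universal consistency of the nearest neighbor classifier (Pestov [12]). It already fails in the Heisenberg group (see [13]), and it does not suffice for nearest neighbor regression with unbounded responses (Györfi, Pestov, Walk and Weiss [14]). For kernel estimates in general metric spaces, one therefore assumes that $m$ is continuous or satisfies a differentiation condition ([15-17]). Aldaz ([18]) proved $L_p$ convergence of ball averages for all measures on geometrically doubling spaces. Rules based on data-dependent Voronoi partitions are universally consistent in every separable space ([19,20]), but this does not tell us when the classical estimate (1.1) is.

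We show that the kernels of unbounded support, which [8] and [10] merely permit, can remove the need for a covering property. The relevant condition is that, for some constant $L$,

$$K(t)\le L\,K(2t)\qquad\text{for all }t\ge0.\tag{1.2}$$

It forces $K$ to decay no faster than some power of $t$. Put

$$D_h(x)=EK_h(x,X),\qquad \ell_n(x)=\sup_{a_n\le h\le b_n}K(1/h)/D_h(x),$$

and consider the conditions

$$\ell_n(x)\to0,\tag{1.3}$$

$$nD_{a_n}(x)\to\infty.\tag{1.4}$$

The first says that distant observations have negligible total weight. The second says that the expected denominator of (1.1) tends to infinity.

**Theorem 1.1** Assume (1.2), and let $S$ be any separable metric space.

(i) If (1.3) and (1.4) hold in $\mu$-measure and $E|Y|^p<\infty$ for some $p>1$, then

$$\int\Delta_n^p\,d\mu\to0\quad\text{a.s. and in mean.}\tag{1.5}$$

(ii) Let $a_n=b_n=h_n$, and suppose that $\mu$ is not a point mass. If the estimate is consistent for indicators under $\mu$, then (1.3) holds in $\mu$-measure.

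This leads to an exact description of the spaces on which a Cauchy-type kernel works. The space $S$ has *zero $\beta$-capacity* if $\iint\rho(x,z)^{-\beta}\nu(dx)\nu(dz)=\infty$ for every Borel probability measure $\nu$ on $S$.

**Theorem 1.2** Let $\beta>0$, let $(1+t)^\beta K(t)$ lie between two positive constants, and assume that $h_n\to0$ and $\liminf nh_n^\beta>0$. The following are equivalent for a separable metric space $S$.

(a) The estimate is strongly universally consistent on $S$.

(b) The estimate is consistent for indicators under every design on $S$.

(c) $S$ has zero $\beta$-capacity.

These statements hold if $S$ has $\sigma$-finite $\beta$-dimensional Hausdorff measure, in particular if $\dim_HS<\beta$. They fail if $S$ is complete and $\dim_HS>\beta$.

Thus capacity, and essentially Hausdorff dimension, takes the place of Nagata dimension. In the Heisenberg group, for example, every $\beta\ge4$ works.

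We next determine the admissible kernels. Let $B(x,r)$ be the closed ball of radius $r$ about $x$. For $d>0$, consider the designs with

$$\liminf_{r\to0}r^{-d}\mu(B(x,r))>0\quad\text{for $\mu$-almost all }x.\tag{1.6}$$

Every design on $R^d$ has this property ([7]; Lemma 2.1 of [10]). We also need the tail condition

$$t^dK(t)\Big/\int_0^ts^{d-1}K(s)\,ds\to0\quad\text{as }t\to\infty,\tag{1.7}$$

which is weaker than $t^dK(t)\to0$.

**Theorem 1.3** Let $d>0$, and let $F$ be any infinite-dimensional separable Banach space. The following are equivalent for a kernel $K$.

(a) $K$ satisfies (1.2) and (1.7).

(b) In every separable metric space, (1.5) holds whenever $\mu$ satisfies (1.6), $na_n^d\to\infty$, $p>1$ and $E|Y|^p<\infty$.

(c) Whenever $h_n\to0$ and $nh_n^d\to\infty$, the estimate is consistent for indicators under every compactly supported design on $F$ that satisfies (1.6).

Moreover, suppose that (1.2) fails, and let $h_n\to0$ and $0<\varepsilon<1$ be arbitrary. Then there are a design on $F$ satisfying (1.6) for every $d>0$, with compact support of box dimension zero, a compact set $A$ with $\mu(A)\ge1-\varepsilon$, and a subsequence $n_k$ such that, for $Y=I(X\in A)$,

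$$\sup_{x\in A}m_{n_k}(x)\to0\quad\text{a.s., although $m=1$ on $A$.}\tag{1.8}$$

The pointwise counterpart of Theorem 1.1 is as follows.

**Theorem 1.4** Assume (1.2), and let $c_n>0$ be nondecreasing with

$$\sum_nn^{-1}E|Y|I(|Y|>c_n)<\infty.\tag{1.9}$$

Then $\Delta_n(x)\to0$ a.s. for $\mu$-almost every $x$ at which (1.3) holds and $nD_{a_n}(x)/(c_n\log\log n)\to\infty$. In particular, under (1.2), (1.6) and (1.7), each of the following implies that $\Delta_n(x)\to0$ a.s. for $\mu$-almost all $x$:

(a) $E|Y|\log^+|Y|<\infty$, and $\liminf n^{1-\alpha}a_n^d>0$ for some $\alpha>0$;

(b) $E|Y|^p<\infty$ for some $p>1$, and $na_n^d/((\log n)^{1/(p-1)}\log\log n)\to\infty$;

(c) $E\exp(t|Y|^\lambda)<\infty$ for some $t,\lambda>0$, and $na_n^d/(\log\log n)^{1+1/\lambda}\to\infty$.

For nonincreasing kernels satisfying (1.2), parts (b) and (c) carry both theorems of [10] to metric spaces, under weaker bandwidth conditions. Finally, the restriction $p>1$ in Theorem 1.1 cannot be removed.

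**Theorem 1.5** Assume (1.2) and $K(t)\to0$ as $t\to\infty$. Let $h_n\to0$, and let $F$ be as in Theorem 1.3. There are a discrete design on $F$, for which (1.3) and (1.4) hold with $a_n=b_n=h_n$, and a response $Y=m(X)\ge0$ with $EY<\infty$, such that

$$\limsup_n\int|m_n-m|\,d\mu=\infty\ \text{ a.s.},\qquad\limsup_nE\int|m_n-m|\,d\mu=\infty.$$

In this example Stone's domination condition fails. Hence even the convergence in mean in Theorem 1.1 does not follow from his criterion in [3].

## 2. Proof of the Theorems

The letter $C$ stands for a finite constant whose value may change, and "a.e." refers to $\mu$. Suprema over $h$ of jointly measurable functions are universally measurable, and all measures are taken to be complete.

Let $\mathcal B_x$ be the family of sets $\{z:\rho(x,z)\in J\}$, where $J\subset[0,\infty)$ is an interval containing $0$. This family is totally ordered by inclusion, and

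$$K_h(x,z)=\int_0^1I(z\in B_{h,s})\,ds,\qquad B_{h,s}=\{K_h(x,\cdot)>s\}\in\mathcal B_x.\tag{2.1}$$

Under (1.2) the kernel is positive everywhere, and for a finite measure $\nu$ we define

$$M\nu(x)=\sup_{h>0}D_h(x)^{-1}\int K_h(x,z)\,\nu(dz).$$

**Lemma 2.1** Assume (1.2). Let $\nu,\sigma$ be finite measures and $\lambda>0$. Let $G$ be the set of $x$ such that $\int K_h(x,\cdot)\,d\nu>\lambda\int K_h(x,\cdot)\,d\sigma$ for some $h>0$. Then $G$ is an increasing union of sets $G_R$, $R=1,2,\dots$, with the following property. For each $R$ there are at most countably many disjoint balls $B(x_l,r_l)$, each of positive $\nu$-measure, such that

$$G_R\subset\bigcup_lB(x_l,5r_l),\qquad\sum_l\sigma(B(x_l,8r_l))\le L^3\nu(S)/\lambda.\tag{2.2}$$

In particular,

$$\mu\{M\nu>\lambda\}\le L^3\nu(S)/\lambda.\tag{2.3}$$

**Proof.** Suppose that

$$\nu(B(x,r))\le\lambda L^{-3}\sigma(B(x,8r))\tag{2.4}$$

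for all $r>0$. Passing to monotone limits gives $\nu(B_{h,s})\le\lambda L^{-3}\sigma(B_{8h,s})$ for all $h$ and $s$. Since $K_{8h}\le L^3K_h$, (2.1) shows that $x\notin G$.

Hence $G$ is the increasing union of the sets $G_R$ of those $x\in G$ at which (2.4) fails for some $r\le R$. In any metric space, a family of balls of bounded radii has a disjoint subfamily whose fivefold enlargements cover the union of the family ([21], Theorem 1.2). Apply this to the balls violating (2.4). The selected balls have positive $\nu$-measure, so there are at most countably many, and summation gives (2.2). Taking $\sigma=\mu$ and letting $R\to\infty$ gives (2.3). ∎

**Lemma 2.2** Assume (1.2), and put

$$Q_n(x)=\sup_{a_n\le h\le b_n}D_h(x)^{-1}\int K_h(x,z)|m(z)-m(x)|\,\mu(dz).$$

Then $Q_n(x)\to0$ for a.e. $x$ at which (1.3) holds. If (1.3) holds in measure, then $Q_n\to0$ in measure.

**Proof.** Let $g$ be bounded and continuous. For every integer $j\ge0$ and $h\in[a_n,b_n]$,

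$$D_h(x)^{-1}\int K_h(x,z)|g(z)-g(x)|\,\mu(dz)\le\sup_{z\in B(x,2^{-j})}|g(z)-g(x)|+2\|g\|_\infty L^j\ell_n(x).$$

So, wherever (1.3) holds,

$$\limsup_nQ_n(x)\le M(|m-g|\mu)(x)+|m(x)-g(x)|.$$

By (2.3), the right side exceeds $\varepsilon$ on a set of measure at most $C\|m-g\|_{L_1(\mu)}/\varepsilon$. Bounded continuous functions are dense in $L_1(\mu)$, which proves the first assertion. The second follows by passing to subsequences. ∎

In the next lemma $Z$ is a measurable function of $(X,Y)$, and $Z_i$ is the same function of $(X_i,Y_i)$.

**Lemma 2.3** Let $0\le Z\le c$, $x\in S$, $u>0$, $0<\varepsilon<1$ and $N\ge1$. With probability at least $1-C_\varepsilon\exp(-\varepsilon^2u/(10c))$,

$$\Big|\sum_{i=1}^n\big(Z_iK_h(x,X_i)-EZK_h(x,X)\big)\Big|\le\varepsilon\big(N\,EZK_h(x,X)+u\big)$$

for all $n\le N$ and all $h>0$. The constant $C_\varepsilon$ depends only on $\varepsilon$.

**Proof.** By scaling we may take $c=1$, and by enlarging $C_\varepsilon$ we may assume $u\ge1$. For $B\in\mathcal B_x$ put

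$$v(B)=N\,EZI(X\in B),\qquad\Sigma_n(B)=\sum_{i\le n}\big(Z_iI(X_i\in B)-EZI(X\in B)\big).$$

Let $v_l=l\varepsilon u/2$, $l\ge0$. For each nonempty class $\{B\in\mathcal B_x:v_l\le v(B)<v_{l+1}\}$, let $B_l^-$ be its intersection and $B_l^+$ its union. These are limits of monotone sequences from the class, so $v_l\le v(B_l^\pm)\le v_{l+1}$. Every $B$ in the class therefore satisfies

$$\Sigma_n(B_l^-)-\varepsilon u/2\le\Sigma_n(B)\le\Sigma_n(B_l^+)+\varepsilon u/2,\qquad n\le N.$$

The variance of $\Sigma_N(B_l^\pm)$ is at most $v_l+u$. The maximal form of Bernstein's inequality gives

$$P\Big\{\max_{n\le N}|\Sigma_n(B_l^\pm)|>\varepsilon(v_l+u)/2\Big\}\le2\exp\big(-\varepsilon^2(v_l+u)/10\big).$$

These probabilities sum to at most $C_\varepsilon e^{-\varepsilon^2u/10}$. Outside the corresponding events, $|\Sigma_n(B)|\le\varepsilon(v(B)+u)$ for all $B\in\mathcal B_x$ and $n\le N$. Now integrate, using (2.1). ∎

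To handle unbounded responses we must compare the true and empirical measures of a union of balls. It is essential that the number of balls enters without a logarithmic factor.

**Lemma 2.4** Fix $z_1,\dots,z_N\in S$, and let $X'_1,\dots,X'_q$ be independent with distribution $\mu$. There is a random variable $\zeta\ge0$, with $P(\zeta>t)\le e^{-t}$ for $t\ge0$, such that

$$q\mu(A)\le2\,\#\{i:X_i'\in A\}+49N+16\zeta$$

simultaneously for all sets $A=B_1\cup\dots\cup B_N$ in which each $B_i$ is empty or a closed ball about $z_i$. The variable $\zeta$ is jointly measurable in the centers and the sample, and it is zero if $N=0$.

**Proof.** For a vector $s=(s_1,\dots,s_N)$ of nonnegative integers, write $|s|=\sum s_i$. Define sets $A_i(s)$ recursively, starting from $A_0=\emptyset$. If $s_i=0$, let $A_i=A_{i-1}$. Otherwise let $A_i=A_{i-1}\cup B(z_i,r)$, where $r\ge0$ is the least radius with

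$$q\mu\big(B(z_i,r)\setminus A_{i-1}\big)\ge s_i.$$

If there is no such radius, discard $s$. Note that $A_i(s)$ depends only on $s_1,\dots,s_i$, and that $q\mu(A_N(s))\ge|s|$.

Call a remaining vector $s$ bad if $A_N(s)$ contains fewer than $|s|/2$ sample points. By Chernoff's bound this has probability at most $e^{-|s|/8}$. Let $\zeta$ be the maximum of $(|s|/16-3N)^+$ over the bad vectors, or zero if there are none. Since $(1-e^{-1/16})^{-1}<e^3$,

$$P(\zeta>t)\le\sum_{|s|>48N+16t}e^{-|s|/8}\le e^{-3N-t}\sum_se^{-|s|/16}\le e^{-t}.$$

Given $A=\bigcup B_i$, choose successively $s_i=\lfloor q\mu(B_i\setminus A_{i-1})\rfloor$. This vector is not discarded, and $A_i\subset B_1\cup\dots\cup B_i$ for every $i$. Therefore $A_N(s)\subset A$ and

$$q\mu(A)\le\sum_iq\mu(B_i\setminus A_{i-1})\le|s|+N.$$

If $s$ is bad, then $|s|\le48N+16\zeta$. If not, then $|s|\le2\,\#\{i:X'_i\in A\}$. ∎

**Lemma 2.5** Assume (1.2), $p>1$ and $E|Y|^p<\infty$, and put

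$$T_n(x)=\sup_{h>0}\frac{\sum_{i\le n}|Y_i|K_h(x,X_i)}{\sum_{i\le n}K_h(x,X_i)}.$$

With a constant $C$ depending only on $L$ and $p$,

$$\limsup_n\int T_n^p\,d\mu\le CE|Y|^p\ \text{ a.s.},\qquad\sup_{n\ge2}E\int T_n^p\,d\mu\le CE|Y|^p.$$

**Proof.** Split the numerator into its odd and even terms, keeping the full denominator. The two parts are treated alike, so let $T_n$ now denote the odd part.

For $k\ge1$ and $j\in\mathbb Z$, let $I_{kj}$ be the set of odd $i\le2^{k+1}$ with $|Y_i|>2^j$. Condition on the observations of odd index. Apply Lemma 2.4 to the centers $X_i$, $i\in I_{kj}$, and to the independent sample $X_2,X_4,\dots,X_{2^k}$, of size $2^{k-1}$. The resulting variable $\zeta_{kj}$ vanishes when $I_{kj}$ is empty, so

$$P(\zeta_{kj}>t)\le e^{-t}\,2^kP(|Y|>2^j),\qquad t\ge0.\tag{2.5}$$

Let $2^k\le n<2^{k+1}$. Apply Lemma 2.1 with

$$\nu=\sum_{i\in I_{kj}}|Y_i|\delta_{X_i},\qquad\sigma=\sum_{i\le n}\delta_{X_i},\qquad\lambda=2^j.$$

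Responses with $|Y_i|\le2^j$ contribute at most $2^j$ to $T_n$, so $\{T_n>2^{j+1}\}\subset G$. Each ball $B(x_l,r_l)$ in (2.2) contains a point $X_{i_l}$ with $i_l\in I_{kj}$. The indices $i_l$ are distinct because the balls are disjoint, and

$$B(x_l,5r_l)\subset B(X_{i_l},6r_l)\subset B(x_l,8r_l).$$

Thus $A=\bigcup_lB(X_{i_l},6r_l)$ contains $G_R$, and $\sigma(A)\le L^32^{-j}\nu(S)$. Also $\#I_{kj}\le2^{-j}\nu(S)$. Applying Lemma 2.4 to $A$ and letting $R\to\infty$, we obtain

$$\mu\{T_n>2^{j+1}\}\le C2^{-k}\Big(2^{-j}\sum_{i\le2^{k+1}}|Y_i|I(|Y_i|>2^j)+\zeta_{kj}\Big).$$

Multiply by $2^{jp}$ and sum over $j\in\mathbb Z$. Since $p>1$,

$$\max_{2^k\le n<2^{k+1}}\int T_n^p\,d\mu\le C2^{-k}\sum_{i\le2^{k+1}}|Y_i|^p+CW_k,\qquad W_k=\sum_j2^{jp-k}\zeta_{kj}.\tag{2.6}$$

By (2.5), $EW_k\le\sum_j2^{jp}P(|Y|>2^j)\le CE|Y|^p$. This proves the bound in mean.

By (2.5) again,

$$\sum_j\ \sum_{k\ge\max(1,jp)}P(\zeta_{kj}>k-jp)\le\sum_j2^{jp}P(|Y|>2^j)\sum_{k\ge jp}(2/e)^{k-jp}<\infty.$$

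So, almost surely, for all large $k$ we have $\zeta_{kj}\le k-jp$ for every $j\le k/p$. Let $Y_k^*=\max_{i\le2^{k+1}}|Y_i|$. Then $\zeta_{kj}=0$ unless $2^j<Y_k^*$. Moreover $2^{-k}(Y_k^*)^p\to0$ a.s., because $E|Y|^p<\infty$. Hence $k-jp\to\infty$ uniformly over those $j$ with $2^j<Y_k^*$, and for large $k$

$$W_k\le\sum_{j:\,2^j<Y_k^*}(k-jp)\,2^{-(k-jp)}\to0\quad\text{a.s.}$$

The almost sure bound now follows from (2.6) and the strong law of large numbers. ∎

We turn to the theorems. For an integrable function $Z$ of $(X,Y)$, put

$$\Phi_n(x;Z)=\sup_{a_n\le h\le b_n}D_h(x)^{-1}\Big|\frac1n\sum_{i\le n}Z_iK_h(x,X_i)-EZK_h(x,X)\Big|.$$

Divide the numerator and denominator of (1.1) by $nD_h(x)$. Whenever $\Phi_n(x;1)<1$, this gives

$$\Delta_n(x)\le\frac{\Phi_n(x;Y)+|m(x)|\Phi_n(x;1)+Q_n(x)}{1-\Phi_n(x;1)}.\tag{2.7}$$

**Proof of Theorem 1.1.** (i) Let $0\le Z\le c$ and $J_n=\int\min(1,\Phi_n(x;Z))\,\mu(dx)$. Since $D_h$ is nondecreasing in $h$, Lemma 2.3 with $N=n$ and $u=nD_{a_n}(x)$ gives

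$$P\{\Phi_n(x;Z)>\varepsilon(c+1)\}\le C_\varepsilon\exp\big(-\varepsilon^2nD_{a_n}(x)/(10c)\big).$$

Hence $EJ_n\to0$ by (1.4).

Replacing one observation, located at $z$, by another located at $z'$ changes $\Phi_n(x;Z)$ by at most $c(M\delta_z(x)+M\delta_{z'}(x))/n$. By (2.3), for $n\ge2$,

$$\int\min(1,cM\delta_z/n)\,d\mu\le\int_0^1\min\Big(1,\frac{cL^3}{ns}\Big)ds\le\frac{C\log n}{n}.$$

McDiarmid's bounded difference inequality (see [22]) now yields

$$P(|J_n-EJ_n|>\varepsilon)\le2\exp\big(-n\varepsilon^2/(C\log^2n)\big).$$

Thus $J_n\to0$ a.s.

Suppose first that $Y$ is bounded. Apply the above to $Z=1,Y^+,Y^-$. By (2.7) and Lemma 2.2, almost surely $\Delta_n\to0$ in $\mu$-measure. As $\Delta_n$ is uniformly bounded, (1.5) follows.

In general, write $Y=Y'+Y''$ with $Y''=YI(|Y|>c)$, and use primes for the corresponding quantities. Then $\Delta_n\le\Delta_n'+T_n''+|m''|$. The bounded case, Lemma 2.5 and Jensen's inequality give

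$$\limsup_n\int\Delta_n^p\,d\mu\le CE|Y|^pI(|Y|>c)\quad\text{a.s.},$$

and the same bound holds for $\limsup_nE\int\Delta_n^p\,d\mu$. Let $c\to\infty$ through the integers.

(ii) Let $A$ be a ball with $\mu(A)>0$, and let $Y=I(X\in A)$. For $x\notin A$, let $j(x)$ be the least integer $j\ge0$ with $A\subset B(x,2^j)$. By (1.2), $K_h(x,z)\ge L^{-j(x)}K(1/h)$ for $z\in A$.

With probability tending to one, $A$ contains at least $n\mu(A)/2$ observations. By Markov's inequality, the denominator of (1.1) is at most $2nD_{h_n}(x)$ with probability at least $1/2$. So, for all large $n$ and all $x\notin A$,

$$P\big\{m_n(x)\ge L^{-j(x)}\mu(A)\ell_n(x)/4\big\}\ge1/4.$$

Since $m=0$ off $A$, consistency forces $\ell_n\to0$ in measure on $S\setminus A$. As $\mu$ is not a point mass, there are two disjoint choices of $A$, and (ii) follows. ∎

**Proof of Theorem 1.2.** The kernel satisfies (1.2). Take $a_n=b_n=h_n$, and put $U(x)=\int\rho(x,z)^{-\beta}\mu(dz)$. When $h_n\le1$, the quantity $1/\ell_n(x)$ lies between two constant multiples of

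$$\int(h_n+\rho(x,z))^{-\beta}\mu(dz),$$

and this integral tends to $U(x)$. Thus (1.3) holds in measure if and only if $U=\infty$ a.e. In that case (1.4) also holds, because $nD_{h_n}=nK(1/h_n)/\ell_n$ and $\liminf nK(1/h_n)>0$.

Assume (c). If $\mu\{U\le c\}>0$ for some finite $c$, then the normalized restriction of $\mu$ to this set has finite $\beta$-energy, contrary to (c). So $U=\infty$ a.e. for every design, and Theorem 1.1(i) gives (a). Clearly (a) implies (b). If (c) fails, take a design of finite $\beta$-energy. It is not a point mass, and $U<\infty$ a.e., so (b) fails by Theorem 1.1(ii).

The last assertions follow from two known facts. First, a subset of a metric space that carries a probability measure of finite $\beta$-energy has infinite $\beta$-dimensional Hausdorff measure ([23], Theorem 4.27). A measure of finite energy therefore vanishes on every Borel set of finite Hausdorff measure, so $\sigma$-finiteness implies (c). Second, if $S$ is complete and separable and $\beta<s<\dim_HS$, then $S$ carries a probability measure with $\nu(B(x,r))\le Cr^s$ for all $x$ and $r$ (Frostman's lemma in metric spaces, due to Howroyd [24]). Such a measure has finite $\beta$-energy. ∎

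**Proof of Theorem 1.3.** Under (1.6), for a.e. $x$ there is $c(x)>0$ such that $\mu(B(x,r))\ge c(x)\min(1,r^d)$ for all $r>0$. By (2.1),

$$D_h(x)\ge c(x)\,d\int_0^1K(r/h)r^{d-1}dr=c(x)\,d\,h^d\int_0^{1/h}s^{d-1}K(s)\,ds.\tag{2.8}$$

Therefore (1.7) implies (1.3) a.e., and $na_n^d\to\infty$ implies (1.4) a.e. So (a) implies (b) by Theorem 1.1. Clearly (b) implies (c). It remains to give counterexamples when (1.2) or (1.7) fails.

By the theorem of Elton and Odell ([25]), there are $\gamma>1$ and unit vectors $e_1,e_2,\dots$ in $F$ with $\|e_i-e_j\|\ge\gamma$ for $i\ne j$. Put $e_0=0$, and fix $0<\delta<1/2$ with $\theta=(\gamma-\delta)/(1+\delta)>1$. For positive numbers $r_k$ with $r_{k+1}\le\delta r_k/4$ and a sequence $\omega$ of nonnegative integers, let

$$x(\omega)=\sum_{k\ge1}r_ke_{\omega_k}.$$

If $\omega$ and $\omega'$ first differ at place $k$, then

$$\Big|\,\|x(\omega)-x(\omega')\|-r_k\|e_{\omega_k}-e_{\omega'_k}\|\,\Big|\le2\sum_{l>k}r_l\le\delta r_k.\tag{2.9}$$

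In particular, the map $\omega\mapsto x(\omega)$ is continuous and injective.

*Case 1: (1.2) fails.* Then $K(t)\to0$ as $t\to\infty$. Also, no inequality $K(t)\le CK(\theta t)$ holds for all $t$, since iterating it would give (1.2). Put $\eta_k=\varepsilon2^{-k}$. We can choose $t_k>0$ with $K(t_k)>0$, and then an integer $N_k$, such that

$$\max\big(K(\theta t_k),\,1/N_k\big)\le\eta_kK(t_k)/k.$$

Let the $\omega_k$ be independent, equal to $0$ with probability $\eta_k$ and otherwise uniform on $\{1,\dots,N_k\}$. A cylinder of length $k$ is a set obtained by fixing possible values of $\omega_1,\dots,\omega_k$. Let $w_k>0$ be the least probability of such a cylinder, and put $w_0=r_0=1$.

Choose $n_1<n_2<\cdots$ successively, with $r_k=t_kh_{n_k}/(1+\delta)$. We take $n_k$ so large that

$$r_k\le\delta r_{k-1}/4,\qquad\frac1{\log(1/r_k)}\le w_{k+1},\qquad K\Big(\frac{r_{k-1}}{2h_{n_k}}\Big)\le\frac{w_{k-1}\eta_kK(t_k)}k.$$

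We also require that, with probability at least $1-2^{-k}$, the frequency of every cylinder of length $k$ in a sample of size $n_k$ is within a factor $2$ of its probability. By the Borel-Cantelli lemma, almost surely this event occurs for all large $k$.

Let $X=x(\omega)$. The support of $\mu$ is compact. If $r_{k+1}\le r<r_k$, a ball of radius $r$ about a support point contains a cylinder of length $k+1$. Its measure is thus at least $w_{k+1}\ge1/\log(1/r)$. Hence the support has box dimension zero, and (1.6) holds for every $d$.

Let $A$ be the compact set of support points with $\omega_k\ne0$ for all $k$, so that $\mu(A)\ge1-\varepsilon$. Put $Y=I(X\in A)$. Fix $x\in A$, and let $w$ be the probability of its cylinder of length $k-1$. By (2.9), at bandwidth $h_{n_k}$ the support splits as follows.

| Points | Probability | Kernel weight seen from $x$ |
|---|---|---|
| First differ from $x$ at place $k$, with $\omega_k=0$ | $w\eta_k$ | $\ge K(t_k)$ |
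| First differ from $x$ at place $k$, with $\omega_k\ne0$ | $\le w$ | $\le K(\theta t_k)$ |
| Agree with $x$ in the first $k$ places | $\le w/N_k$ | $\le1$ |
| Differ from $x$ before place $k$ | $\le1$ | $\le K(r_{k-1}/(2h_{n_k}))$ |

On the frequency event, the observations in the first group have total weight at least $n_kw\eta_kK(t_k)/2$, and their responses are all zero. Each other group has total weight at most $2n_kw\eta_kK(t_k)/k$. So $m_{n_k}(x)\le12/k$ for all $x\in A$. This proves (1.8), and (c) fails.

*Case 2: (1.2) holds and (1.7) fails.* Choose an integer $N$ with $N^{-1/d}\le\delta/4$, and let $r_k=N^{-k/d}$. Let $X=x(\omega)$, with the $\omega_k$ independent and uniform on $\{1,\dots,N\}$. By (2.9), on the compact support $\mu(B(x,r))$ lies between two constant multiples of $\min(1,r^d)$. Thus (1.6) holds, and the computation in (2.8) gives

$$D_h(x)\le Ch^d\int_0^{1/h}s^{d-1}K(s)\,ds.$$

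Take $t_j\to\infty$ along which the ratio in (1.7) stays away from zero. Let $h_n\to0$ run through the values $1/t_j$ so slowly that $nh_n^d\to\infty$. Then $K(1/h_n)/D_{h_n}(x)$ stays away from zero on the support. By Theorem 1.1(ii), (c) fails. ∎

**Proof of Theorem 1.4.** Put $\tau_k=c_{2^k}$. By monotonicity, (1.9) implies $\sum_kE|Y|I(|Y|>\tau_k)<\infty$. Define random measures

$$\nu_k(A)=2^{-k}\sum_{i\le2^{k+1}}|Y_i|I(|Y_i|>\tau_k,\,X_i\in A)+E|Y|I(|Y|>\tau_k,\,X\in A).$$

Then $\sum_kE\nu_k(S)<\infty$. By (2.3), the Borel-Cantelli lemma for $\mu\times P$, and Fubini's theorem,

$$M\nu_k(x)\to0\quad\text{a.s. for a.e. }x.\tag{2.10}$$

By (2.3) we also have $g(x)=\sup_{h>0}E|Y|K_h(x,X)/D_h(x)<\infty$ for a.e. $x$.

Fix an $x$ that satisfies the hypotheses, and for which (2.10) holds, $g(x)<\infty$ and $Q_n(x)\to0$. By Lemma 2.2 this excludes only a null set. Let

$$u_k=\min_{2^k\le n<2^{k+1}}nD_{a_n}(x).$$

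Then $u_k/(\tau_k\log k)\to\infty$, and hence also $u_k/\log k\to\infty$. Apply Lemma 2.3, with $N=2^{k+1}$ and $u=u_k$, to $Z=1$ and to $Z=Y^\pm I(|Y|\le\tau_k)$. For each $\varepsilon$ the exceptional probabilities are summable in $k$. So, almost surely, for large $k$ and $2^k\le n<2^{k+1}$,

$$\Phi_n(x;1)\le3\varepsilon,\qquad\Phi_n(x;Y)\le2\varepsilon(2g(x)+1)+M\nu_k(x).$$

Now (2.7) and (2.10) give $\Delta_n(x)\to0$ a.s.

Under (1.6) and (1.7), inequality (2.8) shows that (1.3) holds and that $\liminf_{h\to0}h^{-d}D_h(x)>0$, both for a.e. $x$. In cases (a), (b) and (c), take respectively

$$c_n=n^{\alpha/2},\qquad c_n=(\log(n+2))^{1/(p-1)},\qquad c_n=\big((2/t)\log\log(n+2)\big)^{1/\lambda}.$$

The sum $\sum_nn^{-1}I(c_n<|Y|)$ is then at most $1+(2/\alpha)\log^+|Y|$, $1+|Y|^{p-1}$ and $1+\exp(t|Y|^\lambda/2)$, respectively. So (1.9) holds in each case, and the first assertion applies. ∎

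**Proof of Theorem 1.5.** Let $e_1,e_2,\dots$ be the unit vectors used above. Choose $t_j>0$ with $t_{j+1}\ge2t_j$ and $K(t_{j+1})\le K(t_j)/4$. Let $\pi_k=2^{-k}/(2^{k+1}-1)$, and take integers $N_k\ge1/K(t_k)$.

The design is made of clusters. Cluster $k$ consists of the point $e_k$, of mass $\pi_k$, and the sets

$$G_{kj}=\{e_k+t_jh_{n_k}e_i:1\le i\le N_k\},\qquad1\le j\le k,$$

where $G_{kj}$ has mass $2^j\pi_k$, spread uniformly. The total mass of the cluster is $2^{-k}$.

Choose increasing $n_k$ so large that $t_kh_{n_k}\le1/4$ and $K(1/(2h_{n_k}))\le\pi_kK(t_k)$. Require also that, with probability at least $1-2^{-k}$, the frequency of every atom of cluster $k$ in a sample of size $n_k$ is within a factor $2$ of its mass. Different clusters are then at distance at least $1/2$. Since $D_h(x)\ge\mu\{x\}$, conditions (1.3) and (1.4) hold at every atom.

Let $m(e_k)=k^{-1/2}/\pi_k$ when $k$ is a power of $4$, and let $m=0$ at all other points. Then $Y=m(X)$ is integrable.

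Fix such a $k$, let $h=h_{n_k}$, and let $x\in G_{kj}$. The distance from $x$ to $e_k$ is $t_jh$. Its distance to any other point of $G_{kl}$ is at least $t_{\max(j,l)}h/2$. So cluster $k$ contributes to $D_h(x)$ at most

$$2^j\pi_k/N_k+L\pi_k\sum_{l=0}^k2^lK(t_{\max(j,l)})\le(1+3L)2^j\pi_kK(t_j).$$

Each point of another cluster has kernel weight at most $\pi_kK(t_k)$. On the frequency event, the denominator of (1.1) is therefore at most $9Ln_k2^j\pi_kK(t_j)$, while the numerator is at least $n_k\pi_km(e_k)K(t_j)/2$. Hence $m_{n_k}\ge2^{-j}m(e_k)/(18L)$ on $G_{kj}$, where $m=0$. Summing over $j$ gives

$$\int|m_{n_k}-m|\,d\mu\ge\frac{k\pi_km(e_k)}{18L}=\frac{\sqrt k}{18L}$$

with probability at least $1-2^{-k}$. Both assertions follow. ∎

## 3. Acknowledgements

Several ideas used above are borrowed. The proof of (2.3) reduces to the maximal function with an enlarged ball in the denominator, as used by Nazarov, Treil and Volberg ([26]). Concentration of the integrated error of a kernel estimate goes back to [5]. The passage from bounded to unbounded responses through a bound such as Lemma 2.5 is Györfi's truncation principle (see [22], Chapter 23). The iterated stars in Case 1 of Theorem 1.3 adapt a construction of Preiss for ball averages (see [11] and the account in [27]).
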